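\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\class}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\PSPACE}{\class{PSPACE}}
\newcommand{\NEXP}{\class{NEXPTIME}}
\newcommand{\coNEXP}{\class{coNEXPTIME}}
\newcommand{\Sig}[1]{\ensuremath{\Sigma^{\mathsf p}_{#1}}}
\newcommand{\Pip}[1]{\ensuremath{\Pi^{\mathsf p}_{#1}}}
\newcommand{\prune}{\mathrm{prune}}
\newcommand{\pin}{\mathit{in}}
\newcommand{\pout}{\mathit{out}}
\newcommand{\solve}{\texttt{Solve}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\acc}{\mathrm{acc}}

\title{The Second Player Beyond EPR}
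\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chew, Janota, Ol\v{s}\'ak and Suda proved that QEALM, a QBF-like fragment of
function-free clause logic (EPR), is \PSPACE-complete. We remove the restriction
to EPR. We extend their prefix condition to equality-free clauses with arbitrary
function symbols and call the resulting clauses \emph{level-ordered}.
Satisfiability of level-ordered clause sets is decidable and \coNEXP-complete.
It remains \PSPACE-complete on the \emph{aligned} sub-fragment, which limits where
a variable may be repeated, admits function symbols of every arity, and properly
contains QEALM.

We classify all finite signatures with a constant and at least one further
function symbol. Level-ordered satisfiability is \PSPACE-complete if the signature
consists of constants and at most one unary symbol, and \coNEXP-complete otherwise.
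We also give the exact complexity for each fixed number of forks, which measure
alternation, and prove that both fragments are closed under Robinson's resolution.
Finally, given a binary function symbol, satisfiability becomes undecidable on
adding any one clause that violates the condition and is plain, meaning that its
predicate symbols are distinct and each literal has distinct variables as arguments.
\end{abstract}

\section{Introduction}

Decidable fragments of first-order logic tell us which encodings can be solved
automatically, and at what cost. A prominent example is the function-free clausal
fragment, known as Bernays--Sch\"onfinkel or EPR, which is
\NEXP-complete~\cite{Lewis}. It is decidable because its Herbrand universe is
finite. Numbers, lists and trees are more naturally encoded with function symbols,
but then satisfiability is undecidable in general.

Chew, Janota, Ol\v{s}\'ak and Suda~\cite{CJOS} recently found a part of EPR, named
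QEALM, that behaves like Quantified Boolean Formulas (QBF). Its condition is that
literals of a clause with a common variable have the same arguments up to the
first occurrence of that variable. Satisfiability then becomes a game. A universal
player instantiates arguments from left to right, and an existential player selects
parts of clauses. Their main theorem states that QEALM is \PSPACE-complete.
Bounding the number of \emph{forks}, the places where literals stop sharing
variables, gives the levels of the polynomial hierarchy. The condition itself does
not mention EPR. The upper bound does rely on it, since the universal player's
moves are found by running through the constants of the formula.

In this paper we keep the condition and allow arbitrary function symbols, while
still excluding equality. We call the resulting clauses \emph{level-ordered}. The
universal player now has infinitely many moves. We show that his winning strategies
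are the solutions of unification problems of exponential size, and decidability
follows.

The exact complexity depends on how much he can store in a term. Suppose that all
occurrences of a variable sit at matching places inside their arguments, ignoring
one distinguished unary symbol. Then his terms can be pruned until they have short
descriptions. This gives the \emph{aligned} fragment, which is \PSPACE-complete.
It contains QEALM, all level-ordered problems over constants and one unary symbol,
and all level-ordered problems over any symbols in which no literal repeats a
variable. Without alignment, two unary symbols or one binary symbol let him commit
to an exponentially long certificate, which his opponent may then inspect.
Satisfiability becomes \coNEXP-complete. In particular, the full fragment has no
polynomial-time reduction to EPR satisfiability unless $\NEXP=\coNEXP$.
Table~\ref{tab:results} gives the classification.

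\subsection{Related Work}

The closest work is~\cite{CJOS}, and its \PSPACE-completeness theorem is the
function-free case of our Theorem~\ref{thm:aligned}. The two kinds of move in our
game come from that paper: splitting clauses by miniscoping, and separating ground
instances by a shared prefix. Its authors also note that their separation by the
first argument is valid outside EPR. We add prefixes that end inside a term, the
passage from strategies to unification, and bounds on the terms that a strategy needs.

Shared prefixes have an earlier history. Prefix stability arises in Ohlbach's
translation of modal logic~\cite{Ohlbach} and in Schmidt's basic path
logic~\cite{Schmidt}, where paths consist of variables and constants. Herzig's
ordered logic~\cite{Herzig} is a \PSPACE-complete relational logic of a similar
kind; Jaakkola~\cite{Jaakkola} studies it and several extensions. Inversion-free
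queries in probabilistic databases~\cite{DS} rest on a related ordering of variables.
To our knowledge, the fragment with unrestricted terms has not been studied.

For nonrecursive definite logic programs, Dantsin and Voronkov~\cite{DV} and
Vorobyov and Voronkov~\cite{VV} found a jump from \PSPACE\ to \NEXP\ at the same
signatures as ours. Level-ordered clauses need be neither Horn nor nonrecursive,
but Lemma~\ref{lem:krom} uses the repeated squaring familiar from that setting and
from Savitch's theorem~\cite{Savitch}. Lemma~\ref{lem:unif} is in the style of the
mating and connection methods~\cite{Andrews,Bibel}, with the copies of each variable
fixed in advance. Alignment resembles the semi-linearity of terms in~\cite{JMW}.

\subsection{Organisation}

We first define the level-ordered fragment (Definition~\ref{def:lo}) and prove its
game correct (Lemma~\ref{lem:correct}). We then define the aligned fragment
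(Definition~\ref{def:aligned}) and prove inclusion and hardness results. These give
\PSPACE-completeness of the aligned fragment (Theorem~\ref{thm:aligned}), the
classification by signature (Theorem~\ref{thm:signature}), and the classification
by number of forks (Theorem~\ref{thm:forks}). We finish with closure under
Robinson's resolution (Theorem~\ref{thm:closure}) and with maximality among plain
clauses when a symbol of arity at least two is present (Theorem~\ref{thm:max}).

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & \multicolumn{3}{c|}{At most $k$ forks}\\
Fragment and function symbols & $k\le 1$ & fixed $k\ge2$ & $k$ unbounded\\
\hline
QEALM: constants only \cite{CJOS} & \Sig{2k+1} & \Sig{2k+1} & \PSPACE\\
\hline
Aligned: any symbols & \Sig{2k+1} & \Sig{2k+1} & \PSPACE\\
Level-ordered: constants, one unary & \Sig{2k+1} & \Sig{2k+1} & \PSPACE\\
Level-ordered: constants, $\ge2$ unary & \Sig{2k+1} & \Sig{2k+1} & \coNEXP\\
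Level-ordered: some arity $\ge 2$ & \Sig{2k+1} & \coNEXP & \coNEXP\\
\hline
\end{tabular}
\caption{Complexity of satisfiability without equality. Every entry is a
completeness result.\label{tab:results}}
\end{table}

\section{Preliminaries}

We work in first-order logic without equality. A \emph{clause} is a finite
non-empty set of literals, read as a universally quantified disjunction. A
\emph{CNF} is a finite conjunction of clauses, and we assume that different clauses
have no variable in common. Terms are written out in full. The \emph{size} of a term
is its number of symbols, and its \emph{depth} is the number of symbols on a longest
branch. For a CNF $\phi$ we write $n$ for the number of occurrences of predicate
symbols, function symbols and variables in it.

Constants are function symbols of arity $0$. A \emph{signature} is a finite set of
function symbols that contains a constant $c$ and at least one other symbol.
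Predicate symbols are never restricted. Our upper bounds also hold when the function
symbols are part of the input.

For a non-empty set $D$ of ground terms, $\phi[D]$ is the set of ground instances of
clauses of $\phi$ in which every variable takes a value in $D$. Let $H$ be the set of
ground terms over $c$ and the symbols of $\phi$. By Herbrand's theorem, $\phi$ is
satisfiable if and only if $\phi[H]$ is propositionally satisfiable. The same holds
for the ground terms of any larger signature.

\paragraph{Robinson's Resolution}
Resolution derives $(C\vee C')\sigma$ from variable-disjoint clauses $C\vee A$ and
$C'\vee\neg A'$, where $\sigma$ is a most general unifier of the atoms $A,A'$.
Factoring applies to a clause a most general unifier of two of its
literals~\cite{Robinson}. A finite system of equations between terms is unifiable
if and only if it has a ground solution, and this can be tested in polynomial
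time~\cite{PW}.

\subsection{Observations on Terms}

The \emph{word} of a literal $\pm p(t_1,\dots,t_a)$ is the string of function symbols
and variables in $t_1,\dots,t_a$, read from left to right without brackets. Thus
$\neg p(f(x,c),y)$ has the word $f\,x\,c\,y$. Substitutions act on words letter by
letter.

An \emph{address} is a non-empty sequence of positive integers. The argument $t_i$
has address $i$, and the $j$-th argument of the subterm at address $q$ has address
$q.j$. The letters of a word appear in the lexicographic order of their addresses.
Arities are fixed, so the letters before a given letter determine its address and
the symbols above it.

The \emph{cut} at an address $q$ is
\[
K(q)=\{q' : q' \text{ precedes } q \text{ lexicographically, or } q
\text{ is a prefix of } q'\}.
\]
Here $q$ counts as a prefix of itself. Cuts are initial segments of the lexicographic
order, so they form a chain under inclusion. If $q$ precedes $q'$ and is not a prefix
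of it, then $K(q)\subsetneq K(q')$. If $q$ is a proper prefix of $q'$, then
$K(q')\subsetneq K(q)$. In particular, different addresses have different cuts.

For a literal $L$ and a cut $K$, the \emph{restriction} $L|K$ is the prefix of the
word of $L$ formed by the letters with addresses in $K$.

\begin{observation}\label{obs:cut}
Suppose that the literal $L$ has the subterm $t$ at address $q$.
\begin{enumerate}[nosep]
\item $(L\sigma)|K(q)=(L|K(q))\sigma$ for every substitution $\sigma$.
\item If $K$ is a cut with $K(q)\subseteq K$ and $L'|K=L|K$, then the literal $L'$
also has the subterm $t$ at address $q$.
\end{enumerate}
\end{observation}

\begin{proof}
$L|K(q)$ ends with the last letter of $t$, and $L\sigma$ has $t\sigma$ at address $q$.
This gives the first claim. For the second, all letters of $t$ lie in $L|K$, and
corresponding letters of equal prefixes have equal addresses.
\end{proof}

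\subsection{Problems Used for Hardness}\label{sec:problems}

Truth of QBFs $\exists Y_0\forall U_1\exists Y_1\dots\forall U_k\exists Y_k\,\psi$,
with $\psi$ in CNF, is \PSPACE-complete. For fixed $k$ it is \Sig{2k+1}-complete,
and it is \Pip{2k}-complete if $k\geq1$ and $Y_0$ is
empty~\cite{Stockmeyer,Wrathall}.

In \emph{succinct 3-colourability} we are given a Boolean circuit $\Gamma$ with $2m$
inputs. An \emph{edge} is a pair $(a,a')$ of strings in $\{0,1\}^m$ with
$\Gamma(a,a')=1$. We ask for a map $\{0,1\}^m\to\{1,2,3\}$ that gives the two ends of
every edge different colours. This problem is \NEXP-complete~\cite{PY}.

We also use nondeterministic machines with two binary stacks, which simulate Turing
machines with polynomial overhead. If $f$ has arity at least two, we write
$\langle t,t'\rangle$ for $f(t,t',c,\dots,c)$. Let $a_0,a_1$ be two different unary
symbols, or let $a_0(x)=\langle c,x\rangle$ and
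$a_1(x)=\langle\langle c,c\rangle,x\rangle$. A bit string $b_1\dots b_r$ is encoded as
$a_{b_1}(\dots a_{b_r}(c)\dots)$, and states are encoded as different ground terms.
A configuration is then a triple of ground terms. Transitions are rules between
triples, such as
\[
(\mathsf q,a_0(x),y)\to(\mathsf q',x,a_1(y))\qquad\text{or}\qquad
(\mathsf q,c,y)\to(\mathsf q',c,y).
\]
If the left side of a ground instance of a rule is a configuration, then the right
side is a successor configuration, and all steps arise in this way. We let machines
empty their stacks before accepting, so there is a single accepting configuration.

\section{A QBF-like fragment with function symbols}

We obtain our fragment by imposing the QEALM condition on words.

\begin{definition}[Level-ordered Fragment]\label{def:lo}
A clause is \emph{level-ordered} if for each of its variables $x$ there is a word
$\pi(x)$, not containing $x$, such that the word of every literal containing $x$
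begins with $\pi(x)\,x$. A CNF is level-ordered if all its clauses are.
\end{definition}

For function-free clauses this is exactly the definition of QEALM in~\cite{CJOS}.
It can be checked in polynomial time. The first occurrence of $x$ has the same
address in all literals that contain $x$, and we denote this address by $h(x)$.

\begin{definition}[Forks and Levels]\label{def:fork}
Let $\phi$ be level-ordered. Let $L,L'$ be literals of one clause, possibly equal,
that have a variable in common. Among their common variables, let $z$ be the one
whose first occurrence comes last. Then $h(z)$ is a \emph{fork} of $\phi$.
We write $k$ for the number of forks and $K_1\subsetneq\dots\subsetneq K_k$ for their
cuts. The \emph{level} $\lambda(x)$ of a variable is the least $j$ with
$K(h(x))\subseteq K_j$, and $X_j$ is the set of variables of level $j$.
\end{definition}

For function-free CNFs the forks are the positive fork indices of~\cite{CJOS}.
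If $x$ first occurs before $y$ in some literal, then $h(x)$ precedes $h(y)$ and is not
a prefix of it, so $K(h(x))\subseteq K(h(y))$. Taking $L=L'$ in the definition now
shows that every variable has a level. It also follows that levels never decrease
along the first occurrences in a literal. Clearly $k\le n$.

\begin{definition}[Blocks]
For $1\le j\le k+1$, two literals of a clause are in the same \emph{$j$-block} if they
are equal or share a variable of level at least $j$. The only $0$-block of a clause is
the clause itself. A clause is \emph{inseparable} if it is a single $1$-block.
\end{definition}

This is an equivalence relation. Suppose that $L,L'$ share $x$ and $L',L''$ share $y$,
both of level at least $j$. By symmetry, let $x$ first occur in $L'$ no later than $y$.
Then $x$ occurs in $\pi(y)\,y$, and hence in $L''$. Each $(j+1)$-block lies in one
$j$-block, and the $(k+1)$-blocks are single literals.

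\begin{example}\label{ex:clause}
The clause
\[
\neg p\big(f(x,y),f(s(x),c)\big)\ \vee\ q\big(f(x,y)\big)\ \vee\ q\big(f(x,z)\big)
\]
is level-ordered, with $\pi(x)=f$ and $\pi(y)=\pi(z)=f\,x$. Its forks are $1.1$ and
$1.2$, both inside the first argument. The variable $x$ has level $1$, while $y$ and
$z$ have level $2$. The clause is inseparable. Its first two literals form one
$2$-block and its third literal forms another. The clauses $\neg q(x)\vee q(s(x))$ and
$\neg p(x,y)\vee p(y,x)$ are not level-ordered.
\end{example}

\begin{lemma}\label{lem:block}
Let $B$ be a $j$-block with $1\le j\le k$, and let $\sigma,\sigma'$ be substitutions.
\begin{enumerate}[nosep]
\item All literals of $B\sigma$ have the same restriction to $K_j$. We denote it by
$B\sigma|K_j$.
\item If $B\sigma|K_j=B\sigma'|K_j$, then $\sigma$ and $\sigma'$ agree on all variables
of $B$ of level at most $j$.
\end{enumerate}
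\end{lemma}

\begin{proof}
Take different literals $L,L'\in B$, and let $z$ be as in Definition~\ref{def:fork}.
Some common variable has level at least $j$, so $\lambda(z)\ge j$. As $h(z)$ is a fork,
$K(h(z))=K_{\lambda(z)}\supseteq K_j$. By Observation~\ref{obs:cut}, both $L\sigma$ and
$L'\sigma$ restrict on $K(h(z))$ to $(\pi(z)z)\sigma$. Hence they agree on $K_j$.

For the second claim, let $x$ occur in $L\in B$ with $\lambda(x)\le j$. The subterms of
$L\sigma$ and $L\sigma'$ at $h(x)$ are $x\sigma$ and $x\sigma'$. Since
$K(h(x))\subseteq K_j$, they are equal by Observation~\ref{obs:cut}.
\end{proof}

\subsection{The Game}

A \emph{$j$-selection} chooses one $j$-block from each clause. The only $0$-selection
is $S_0=\phi$. One selection \emph{refines} another if, in every clause, its block is
contained in the block of the other.

\begin{definition}[Game]
Let $D$ be a non-empty set of ground terms. The game $G(\phi,D)$ has rounds
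$j=1,\dots,k$. In round $j$ the existential player chooses a $j$-selection $S_j$
refining $S_{j-1}$, and the universal player then assigns values in $D$ to the
variables in $X_j$. Finally the existential player chooses a $(k+1)$-selection refining
$S_k$, that is, one literal from each clause. The universal player wins if his
assignment makes two of these literals complementary. Otherwise he loses.
\end{definition}

Every variable is assigned just once in a play. For finite $D$, the call
$\solve(0,\phi,\emptyset)$ of Algorithm~\ref{alg:solve} returns SAT exactly when the
existential player has a winning strategy. The next lemma also covers infinite $D$.

\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\Fn{\upshape\solve$(j,S,\alpha)$}{
  \For{\upshape every $(j+1)$-selection $S'$ refining $S$}{
    \eIf{$j=k$}{
      \lIf{\upshape $S'\alpha$ has no complementary literals}{\Return SAT}
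    }{
      \lIf{\upshape \solve$(j+1,S',\alpha\cup\beta)$ = SAT for all
        $\beta\colon X_{j+1}\to D$}{\Return SAT}
    }
  }
  \Return UNSAT\;
}
\caption{Evaluation of the game $G(\phi,D)$\label{alg:solve}}
\end{algorithm}

\begin{lemma}[Correctness]\label{lem:correct}
Let $\phi$ be level-ordered. If $\phi[D]$ is satisfiable, the existential player has a
winning strategy in $G(\phi,D)$. Otherwise the universal player has one.
\end{lemma}

\begin{proof}
For a selection $S$ and a partial assignment $\alpha$, let $S[\alpha]$ be the set of
ground clauses $B\sigma$, where $B\in S$ and $\sigma$ extends $\alpha$ to all variables
with values in $D$. We show by backward induction that the existential player wins from
position $(S,\alpha)$ if $S[\alpha]$ is satisfiable, and that the universal player wins
otherwise. The initial position gives the lemma.

\noindent\textbf{Base Case.} At the end of a play, $S[\alpha]$ consists of the chosen
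ground literals. It is satisfiable exactly when no two of them are complementary.

\noindent\textbf{Inductive Step: Existential Move.} Let $S$ be a $j$-selection with
$0\le j\le k$, and let $\alpha$ assign the variables of level at most $j$. We claim that
$S[\alpha]$ is satisfiable if and only if $S'[\alpha]$ is satisfiable for some
$(j+1)$-selection $S'$ refining $S$.

Every clause of $S[\alpha]$ has a subclause in $S'[\alpha]$, which gives one direction.
Conversely, fix a model of $S[\alpha]$ and a block $B\in S$. Suppose that every
$(j+1)$-block $B'\subseteq B$ has a false instance $B'\sigma_{B'}$ with $\sigma_{B'}$
extending $\alpha$. Different $(j+1)$-blocks share only variables of level at most $j$,
and on these every $\sigma_{B'}$ agrees with $\alpha$. The substitutions therefore
combine into a false instance of $B$ in $S[\alpha]$, a contradiction. So some
$B'\subseteq B$ has no such false instance. Choosing one for each $B$ gives $S'$.

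\noindent\textbf{Inductive Step: Universal Move.} Let $S$ be a $j$-selection with
$1\le j\le k$, and let $\alpha$ assign the variables of level below $j$. We claim that
$S[\alpha]$ is satisfiable if and only if $S[\alpha\cup\beta]$ is satisfiable for every
$\beta\colon X_j\to D$.

One direction holds because $S[\alpha\cup\beta]\subseteq S[\alpha]$. For the other,
partition the clauses of $S[\alpha]$ by their restriction to $K_j$, which is well
defined by Lemma~\ref{lem:block}. No atom occurs in two parts, so it is enough to
satisfy each part separately. Fix a part. By Lemma~\ref{lem:block}, all instances of a
block $B\in S$ in this part give the same values to the level-$j$ variables of $B$.
Different blocks of $S$ have no variable in common. Hence the whole part is contained
in $S[\alpha\cup\beta]$ for a single $\beta$, and it is satisfiable.
\end{proof}

Although the universal player may have infinitely many moves, his opponent has only
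finitely many. This lets us describe his strategies by equations.

There are at most $\prod_{C\in\phi}|C|\le 2^n$ different $(k+1)$-selections $S$. Each
refines a unique $j$-selection $S^j$. For every variable $x$ and every
$\lambda(x)$-selection $R$, introduce a new variable $x_R$. Let $t^S$ be the term $t$
with each variable $x$ replaced by $x_{S^{\lambda(x)}}$.

\begin{definition}[Connection System]
A \emph{connection system} of $\phi$ is obtained as follows. In every
$(k+1)$-selection $S$, choose two literals $p(t_1,\dots,t_a)$ and
$\neg p(u_1,\dots,u_a)$, and write down the equations $t_i^S=u_i^S$ for $1\le i\le a$.
If some $S$ has no such pair, then $\phi$ has no connection system.
\end{definition}

A connection system has at most $n2^n$ occurrences of symbols.

\begin{lemma}\label{lem:unif}
The universal player has a winning strategy in $G(\phi,D)$ if and only if some
connection system of $\phi$ has a solution with values in $D$.
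\end{lemma}

\begin{proof}
A universal strategy gives the values of $X_j$ as a function of the opponent's moves
$S_1,\dots,S_j$. These moves are determined by $S_j$. A strategy is therefore the same
thing as an assignment of values in $D$ to the variables $x_R$. The plays against it
correspond to the $(k+1)$-selections $S$, and in the play ending with $S$ the variable
$x$ receives the value of $x_{S^{\lambda(x)}}$. The strategy wins exactly when, for every
$S$, it solves the equations of some pair of opposite literals in $S$.
\end{proof}

\subsection{Inclusion}

\begin{lemma}[\coNEXP\ inclusion]\label{lem:conexp}
Satisfiability of level-ordered CNFs is in \coNEXP.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:correct} and~\ref{lem:unif} with $D=H$, the CNF is unsatisfiable if
and only if some connection system is unifiable. We guess the system and test it in time
polynomial in $n2^n$.
\end{proof}

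For polynomial space we need terms with short descriptions. Fix a unary symbol $s$,
which need not occur in the formula.

\begin{definition}[Aligned Fragment]\label{def:aligned}
Consider an occurrence of a subterm in an argument of a literal. Descend to it from the
root of that argument, recording a pair $(f,i)$ whenever we pass from $f$ to its $i$-th
argument. The \emph{route} of the occurrence is this list with all pairs $(s,1)$ deleted.
A clause is \emph{aligned} if it is level-ordered and all occurrences of any one variable
have the same route. A CNF is aligned if all its clauses are.
\end{definition}

The route does not record which argument of the predicate contains the occurrence.

\begin{example}\label{ex:aligned}
The clause of Example~\ref{ex:clause} is aligned, since every occurrence of $x$ has route
$(f,1)$. The unit clause $p(f(x,y),x)$ is level-ordered but not aligned. Every
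level-ordered CNF over constants and $s$ is aligned, because all routes are empty. This
includes all of QEALM. A level-ordered CNF in which no literal repeats a variable is also
aligned, because $\pi(x)$ determines the route of the first occurrence of $x$.
\end{example}

\begin{lemma}[Pruning]\label{lem:prune}
Let $D$ be the set of terms in $H$ that have depth at most $n2^n+1$ and at most $n$
occurrences of symbols other than $s$. If $\phi$ is aligned and unsatisfiable, then the
universal player has a winning strategy in $G(\phi,D)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:correct} and~\ref{lem:unif}, some connection system $E$ has a solution
$\sigma$ with values in $H$. Give each occurrence of a subterm in $E$ the route of the
occurrence in $\phi$ from which it was copied. At most $n$ routes appear in $E$. By
alignment, all occurrences of a variable of $E$ have the same route.

For a route $\rho$ and a ground term $g$, call $(\rho,g)$ \emph{supported} if $E$ has an
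occurrence of a non-variable term $u$ with route $\rho$ and $u\sigma=g$. For
$g=f(g_1,\dots,g_r)$ with $r\ge0$, define
\[
\prune(\rho,g)=
\begin{cases}
f\big(\prune(\rho_1,g_1),\dots,\prune(\rho_r,g_r)\big)&\text{if $(\rho,g)$ is supported},\\
c&\text{otherwise},
\end{cases}
\]
where $\rho_i$ is $\rho$ if $f=s$, and is $\rho$ followed by $(f,i)$ otherwise. Put
$y\sigma'=\prune(\rho,y\sigma)$ for each variable $y$ of $E$, where $\rho$ is its route.
Variables $x_R$ that do not occur in $E$ get the value $c$.

We claim that $u\sigma'=\prune(\rho,u\sigma)$ for every occurrence $u$ in $E$ with route
$\rho$. For variables this is the definition. If $u=f(u_1,\dots,u_r)$, then
$(\rho,u\sigma)$ is supported and $u_i$ has route $\rho_i$, so the claim follows by
induction. Both sides of an equation have the empty route. Hence $\sigma'$ solves $E$.

It remains to show that $y\sigma'\in D$. Each node of $y\sigma'$ is produced by a call
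$\prune(\rho,g)$. The inner nodes on a branch come from supported pairs whose terms $g$
strictly decrease in size. These pairs are supported by different occurrences in $E$, so
the depth is at most $n2^n+1$.

The route of every call appears in $E$. This is true at the root, and if $u$ supports a
call, then the arguments of $u$ have the routes of the next calls. Moreover, two different
nodes that are not labelled $s$ come from calls with different routes. If one lies above
the other, its route is a proper prefix of the other's. Otherwise the two routes diverge
at the lowest common ancestor, which has at least two children and so is not labelled $s$.
There are thus at most $n$ such nodes. Lemma~\ref{lem:unif} completes the proof.
\end{proof}

\begin{lemma}[\PSPACE\ inclusion]\label{lem:pspace}
Satisfiability of aligned CNFs is in \PSPACE.
\end{lemma}

\begin{proof}
Take $D$ from Lemma~\ref{lem:prune}. If $\phi$ is satisfiable, then so is $\phi[D]$, and
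the existential player wins $G(\phi,D)$. If not, the universal player wins. So
Algorithm~\ref{alg:solve} decides satisfiability.

Encode a ground term by keeping its nodes not labelled $s$ and attaching to each, in
binary, the length of the run of $s$ directly above it. Every term has a unique code, and
terms in $D$ have codes of polynomial length. Substituting such codes into a literal of
$\phi$, and adding the lengths of adjacent runs, gives the codes of the instantiated
arguments. Thus moves have polynomial length, and their legality and the winner of a play
can be determined in polynomial time. The recursion has depth at most $k+1\le n+1$.
\end{proof}

When the number of forks is fixed, we can drop alignment if all symbols have arity at most
one.

\begin{lemma}\label{lem:monadic}
Let $\phi$ be an unsatisfiable level-ordered CNF whose function symbols have arity at most
one. Then the universal player has a winning strategy that uses only terms of size at most
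$(n+1)^{k+1}$.
\end{lemma}

\begin{proof}
Take a connection system $E$ with a solution $\sigma$ in $H$. Each side of an equation has
size at most $n$ and contains at most one variable. Form a graph on the variables $x_R$ by
joining two variables if they occur on opposite sides of an equation. The values of
adjacent variables differ in size by at most $n$.

We first bound the length of simple paths. For $1\le j\le k$ and a $j$-selection $R$, let
$V_j(R)$ consist of the variables $x_{R'}$ such that $\lambda(x)\ge j$ and $R'$ refines $R$.
Adjacent variables come from a common $(k+1)$-selection $S$. If both have level at least $j$,
then both lie in $V_j(S^j)$. Consequently, a path whose variables all have level at least $j$
stays in one set $V_j(R)$, and this set has at most $n$ variables of level $j$.

Let $\ell_j$ be the largest number of vertices on a simple path whose variables all have level
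at least $j$, so that $\ell_{k+1}=0$. Deleting the level-$j$ variables from such a path leaves
at most $n+1$ pieces. Hence $\ell_j\le n+(n+1)\ell_{j+1}$, which gives $\ell_1\le(n+1)^k-1$.
Within a connected component, the sizes of values therefore differ by at most $n((n+1)^k-1)$.

Let $\mu$ be the least size of a value in a given component. If a variable of the component
occurs in an equation whose other side is ground, then $\mu\le n$, and we change nothing.
Otherwise, in each value of the component, we replace the unique subterm of size $\mu$ by $c$.
An equation that involves the component has a variable of the component on each side. Both
sides had the same value, and in both the subterm of size $\mu$ is replaced by $c$. So the
equation remains solved.

Now every component has a value of size at most $n$. All values thus have size at most
$n(n+1)^k$, and Lemma~\ref{lem:unif} applies.
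\end{proof}

\begin{lemma}[\Sig{2k+1}, \Pip{2k} inclusion]\label{lem:ph}
Fix $k$. Satisfiability of level-ordered CNFs with at most $k$ forks is in \Sig{2k+1} under
each of the following assumptions:
\begin{enumerate}[nosep]
\item the CNFs are aligned;
\item all function symbols have arity at most one;
\item $k\le1$.
\end{enumerate}
If in addition $k\geq1$ and all clauses are inseparable, it is in \Pip{2k}.
\end{lemma}

\begin{proof}
The game has at most $2k+1$ alternating moves and begins with an existential one. That move is
forced if all clauses are inseparable. It suffices to give the moves polynomial length and to
find the winner of a play in polynomial time. In the first case this was done in
Lemma~\ref{lem:pspace}. In the second it follows from Lemma~\ref{lem:monadic}.

In the third case the universal player moves at most once. Instead of terms, let him name a set
of pairs of opposite literals of $\phi$ whose atoms are simultaneously unifiable. He wins if the
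final selection contains one of these pairs. This does not change the winner. Given an
assignment, he can name all pairs that it makes complementary. Given a unifiable set of pairs,
he can play a ground unifier. There are at most $n^2$ pairs, and unifiability is decidable in
polynomial time.
\end{proof}

\subsection{Hardness and Completeness}

The first reduction is the translation of~\cite{SLB}, in the form used in~\cite{CJOS}. We add
one unused variable to each universal block in order to fix the positions of the forks.

\begin{lemma}[\PSPACE-hardness]\label{lem:qbf}
Over every signature, satisfiability of aligned CNFs is \PSPACE-hard. With at most $k$ forks it
is \Sig{2k+1}-hard. With at most $k\geq1$ forks and only inseparable clauses it is \Pip{2k}-hard.
\end{lemma}

\begin{proof}
Let $0$ and $1$ be two different ground terms. Take a QBF as in Section~\ref{sec:problems}. We
may assume that no clause is tautological and that every clause has an existential literal. End
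each list $U_j$ with a new variable that does not occur in $\psi$.

Replace each $y\in Y_j$ by the atom $y(U_1,\dots,U_j)$. In each clause, delete the universal
literals, and substitute for their variables the values $0$ or $1$ that falsify them. The
argument lists of a resulting clause are prefixes of one list of ground terms and distinct
variables. The clause is therefore aligned. The new variables are never substituted, so every
fork is one of the $k$ positions $|U_1|+\dots+|U_j|$. If $Y_0$ is empty, all literals contain the
last variable of $U_1$, and every clause is inseparable.

The instances over $\{0,1\}$ say exactly that the predicates are Skolem functions for the QBF.
Conversely, Skolem functions yield a Herbrand model if we read every ground term other than $1$
as $0$.
\end{proof}

The next reduction stays within the \textsf{Krom}, \textsf{Horn} and \textsf{Affine} restrictions
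under which~\cite{CJOS} obtains \PSPACE-hardness.

\begin{lemma}[\coNEXP-hardness]\label{lem:krom}
Suppose that the signature has two unary symbols or a symbol of arity at least two. Then
satisfiability of level-ordered CNFs is \coNEXP-hard. This holds even for CNFs made of two unit
clauses and equivalences between atoms, each written as two implications.
\end{lemma}

\begin{proof}
Take a two-stack machine for a \NEXP-complete language, and add the identity rule
$(x_1,x_2,x_3)\to(x_1,x_2,x_3)$. For some $m$ polynomial in the input length, the input is accepted
if and only if the initial configuration $\bar t_\init$ rewrites to the accepting configuration
$\bar t_\acc$ in exactly $2^m$ steps.

We use predicates $\pin_d$ and $\pout_d$ of arity $10d+6$ for $0\le d\le m$. Let $0,1$ be different
ground terms. For $d<m$, let $\bar u$ be a list of $10d$ variables and let $\bar x,\bar y,\bar z$ be
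triples of variables, all distinct. Put
\[
A=(\bar u,\bar x,\bar y),\qquad
A_0=(\bar u,\bar x,\bar y,\bar z,0,\bar x,\bar z),\qquad
A_1=(\bar u,\bar x,\bar y,\bar z,1,\bar z,\bar y).
\]
The CNF contains, for each $d<m$, the equivalences
\begin{equation}\label{eq:chain}
\pin_d(A)\leftrightarrow \pin_{d+1}(A_0),\qquad
\pout_{d+1}(A_0)\leftrightarrow \pin_{d+1}(A_1),\qquad
\pout_{d+1}(A_1)\leftrightarrow \pout_d(A).
\end{equation}
For each rule $\bar l\to\bar r$ it contains
$\pin_m(\bar u,\bar l,\bar r)\leftrightarrow\pout_m(\bar u,\bar l,\bar r)$, where $\bar u$ is a list of
$10m$ new variables. Finally it contains the units $\pin_0(\bar t_\init,\bar t_\acc)$ and
$\neg\pout_0(\bar t_\init,\bar t_\acc)$. In every equivalence, the shared variables first occur in a
common initial part of the two argument lists. So the CNF is level-ordered.

View the ground instances of the equivalences as the edges of an undirected graph on ground atoms. The
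CNF is unsatisfiable if and only if the atoms of the two units are connected. For a ground list
$A=(\bar u,\bar x,\bar y)$ of length $10d+6$, we define a subgraph $N(A)$ with terminals $\pin_d(A)$ and
$\pout_d(A)$. If $d=m$, it consists of the terminals and the edge between them, if there is one. If
$d<m$, it contains, for every ground triple $\bar z$, the graphs $N(A_0)$ and $N(A_1)$ and the three
edges~\eqref{eq:chain}. These form a chain from one terminal to the other.

The argument list of every atom in $N(A_i)$ begins with $A_i$. Hence $N(A_0)$ and $N(A_1)$ are disjoint,
and chains for different $\bar z$ meet only in the terminals of $N(A)$. So the terminals of $N(A)$ are
connected in $N(A)$ if and only if, for some $\bar z$, the terminals of $N(A_0)$ are connected in
$N(A_0)$ and those of $N(A_1)$ are connected in $N(A_1)$. By downward induction on $d$, this happens
exactly when $\bar x$ rewrites to $\bar y$ in $2^{m-d}$ steps.

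In a ground instance of~\eqref{eq:chain}, an atom with index $d$ determines $A$, and an atom with index
$d+1$ determines both $A$ and $\bar z$. Thus no edge leaves $N(\bar t_\init,\bar t_\acc)$. The CNF is
therefore unsatisfiable if and only if the input is accepted.
\end{proof}

By Lemma~\ref{lem:ph}, a fixed number of forks keeps unary symbols within the polynomial hierarchy. With
a binary symbol, two forks are already enough for \coNEXP-hardness. The universal player first writes
down a colouring as a tree, and the existential player challenges one edge.

\begin{lemma}\label{lem:two}
Suppose that the signature has a symbol of arity at least two. Then satisfiability is \coNEXP-hard for
level-ordered CNFs with two forks and only inseparable clauses.
\end{lemma}

\begin{proof}
Let $\Gamma$ be an instance of succinct 3-colourability, with inputs $b^e_i$ for $e\in\{1,2\}$ and
$1\le i\le m$. Fix different ground terms $c_1,c_2,c_3$. Let
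\[
\bar v=(x,\ y^1_0,\dots,y^1_m,\ y^2_0,\dots,y^2_m,\ z)
\]
be a list of variables, and let $u$ be a further variable. We write $\bar v[y:=t]$ for the list with the
entry $y$ replaced by $t$. The CNF consists of the following clauses.
\begin{enumerate}
\item The Tseitin clauses stating that $\Gamma$ outputs $1$, with every propositional variable $g$
replaced by the atom $g(x)$.
\item The units $p^e_0(\bar v[y^e_0:=x])$ for $e\in\{1,2\}$.
\item For $e\in\{1,2\}$ and $1\le i\le m$, the clauses
\[
b^e_i(x)\vee p^e_i\big(\bar v[y^e_{i-1}:=\langle y^e_i,u\rangle]\big),\qquad
\neg b^e_i(x)\vee p^e_i\big(\bar v[y^e_{i-1}:=\langle u,y^e_i\rangle]\big).
\]
\item The units $p(\bar v[y^1_m:=c_i,\ y^2_m:=c_j])$ for $i\ne j$.
\item The clause $\neg p(\bar v)\vee\bigvee_{e\in\{1,2\}}\bigvee_{i=0}^m\neg p^e_i(\bar v)$.
\end{enumerate}
Every literal has $x$ as its first argument. In~(1) and~(3) different literals share no other variable,
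and in~(5) all argument lists are equal. So the clauses are level-ordered and inseparable. The only forks
are the positions of $x$ and $z$ in $\bar v$.

Suppose that $\chi$ is a proper colouring. Let $T$ be the complete binary tree, built with $m$ layers of
$\langle\cdot,\cdot\rangle$, in which the path $a\in\{0,1\}^m$ leads to $c_{\chi(a)}$. Here $0$ means left.
In any Herbrand model, the values of the atoms $b^e_i(T)$ spell an edge $(a^1,a^2)$, by~(1). Set $x=T$ and
$z=c$, and let $y^e_i$ be the subterm of $T$ reached by the first $i$ bits of $a^e$. By~(2)--(4), all atoms
of the resulting instance of~(5) are true. Hence there is no model.

Suppose now that there is no proper colouring. For a ground term $T$, let $\chi_T(a)=i$ if the path $a$ can
be followed in $T$ through $m$ pairs and leads to $c_i$. In all other cases let $\chi_T(a)=1$. Choose an edge
$(a^1,a^2)$ with $\chi_T(a^1)=\chi_T(a^2)$, and interpret the predicates of~(1) at $T$ by the computation of
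$\Gamma$ on this edge. Make an atom with predicate $p$ or $p^e_i$ true only if an instance of~(2)--(4) then
forces it. This satisfies~(1)--(4).

Assume that an instance of~(5) with $x=T$ is false. Then $y^e_0=T$, and each $y^e_i$ is the child of
$y^e_{i-1}$ indicated by the $i$-th bit of $a^e$. Also, $y^1_m$ and $y^2_m$ are different terms among
$c_1,c_2,c_3$. Thus $\chi_T(a^1)\neq\chi_T(a^2)$, a contradiction. So the CNF is satisfiable.
\end{proof}

We can now state the completeness theorems. The first extends the main theorem of~\cite{CJOS} to a fragment
with function symbols of every arity.

\begin{theorem}\label{thm:aligned}
Satisfiability of aligned CNFs with arbitrary function symbols is \PSPACE-complete. It is also
\PSPACE-complete over each fixed signature.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:pspace} and~\ref{lem:qbf}.
\end{proof}

\begin{theorem}\label{thm:signature}
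Satisfiability of level-ordered CNFs with arbitrary function symbols is \coNEXP-complete. Over a fixed
signature it is
\begin{itemize}[nosep]
\item \PSPACE-complete if the signature consists of constants and at most one unary symbol;
\item \coNEXP-complete otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
In the first case of the list, take $s$ to be the unary symbol, if there is one. Every level-ordered CNF is
then aligned, and Theorem~\ref{thm:aligned} applies. The other claims follow from Lemmas~\ref{lem:conexp}
and~\ref{lem:krom}.
\end{proof}

In particular, we cannot ignore a second unary symbol in the definition of routes unless $\PSPACE=\coNEXP$.
Every level-ordered CNF over constants and the two ignored symbols would count as aligned.

\begin{theorem}\label{thm:forks}
Fix a signature and a number $k\geq0$, and consider CNFs with at most $k$ forks.
\begin{itemize}[nosep]
\item For aligned CNFs, satisfiability is \Sig{2k+1}-complete.
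\item For level-ordered CNFs, it is \Sig{2k+1}-complete if $k\le1$ or all function symbols have arity at most
one. Otherwise it is \coNEXP-complete.
\end{itemize}
If $k\ge1$ and all clauses are required to be inseparable, the same holds with \Pip{2k} in place of \Sig{2k+1}.
\end{theorem}

\begin{proof}
The cases in the polynomial hierarchy follow from Lemmas~\ref{lem:ph} and~\ref{lem:qbf}. The remaining case
follows from Lemmas~\ref{lem:conexp} and~\ref{lem:two}.
\end{proof}

\subsection{Closure and Maximality}

QEALM is closed under Robinson's resolution~\cite{CJOS}. Both of our extensions keep this property.

\begin{theorem}\label{thm:closure}
Resolvents and factors of level-ordered clauses are level-ordered. Resolvents and factors of aligned clauses
are aligned.
\end{theorem}

\begin{proof}
Both properties are preserved by renaming variables, by taking subclauses, and by forming the union of
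variable-disjoint clauses. It is therefore enough to show that they survive the unification of two atoms of
one clause. Robinson's algorithm computes a most general unifier by repeating one step, and we check that step.

At the leftmost disagreement, the words of two literals $L,L'$ begin with $w\,x$ and $w\,t$ respectively, where
$t$ is a term that does not contain the variable $x$. The step applies $\theta=\{x\mapsto t\}$ to the clause.
Let $y\ne x$ be a variable. If $y$ does not occur in $t$, then the literals containing $y$ after the step are the
images of those that contained it before. They all begin with $(\pi(y)\theta)\,y$.

Now let $y$ occur in $t$. A literal contains $y$ after the step exactly when it contained $x$ or $y$ before.
Those that contained $x$ now begin with $\pi(x)\,t$.

\noindent\textbf{Case 1: $x$ occurs in $\pi(y)$.} Every literal that contained $y$ also contained $x$. So all
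literals that now contain $y$ begin with $\pi(x)\,t$, and the first occurrence of $y$ lies in this common prefix.

\noindent\textbf{Case 2: $x$ does not occur in $\pi(y)$.} The literals that contained $y$ still begin with
$\pi(y)\,y$. We show that $\pi(y)\,y$ is a prefix of $\pi(x)\,t$. If $x$ does not occur in $w$, then $\pi(x)=w$.
The word of $L'$ begins with $w\,t$, which contains $y$, and the claim follows. If $x$ occurs in $w$, then $L'$
contains both variables, with the first $y$ before the first $x$. Then $\pi(y)\,y$ is already a prefix of $\pi(x)$.

So the clause stays level-ordered. The displayed occurrences of $x$ and $t$ follow the same word $w$ and hence
have the same route. In an aligned clause, all occurrences of $x$ have that route. Each new copy of $t$ thus has
the route of the old one, and the variables inside it keep their routes.
\end{proof}

Finally we ask whether the condition on variables can be weakened. Call a clause \emph{plain} if its literals have
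pairwise different predicate symbols and the arguments of each literal are pairwise different variables. Such a
clause expresses only a pattern of variable sharing. Examples that are not level-ordered are $p(x,y)\vee q(y,x)$ and
$p(x,y)\vee q(y)$.

\begin{theorem}\label{thm:max}
Fix a signature with a symbol of arity at least two, and fix a plain clause $C$. The satisfiability of
$\phi\wedge C$, for level-ordered $\phi$, is decidable if and only if $C$ is level-ordered.
\end{theorem}

\begin{proof}
If $C$ is level-ordered, Lemma~\ref{lem:conexp} applies. Otherwise two literals $L_1,L_2$ of $C$ share a variable $y$
that does not occur in the longest common prefix $\bar z$ of their argument lists. The lists continue after $\bar z$
with different variables $x_1$ and $x_2$, which do not occur in $\bar z$. By symmetry assume $y\ne x_1$. For terms
$t,t'$, let $L_i[t,t']$ result from $L_i$ by substituting $c$ for the variables of $\bar z$, $t$ for $x_1$, and $t'$ for
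all other variables, including $y$. With $\bar c$ a list of $|\bar z|$ copies of $c$, the arguments of $L_1[t,t']$ begin
with $\bar c,t$, and those of $L_2[t,t']$ begin with $\bar c,t'$.

Take a two-stack machine with an undecidable acceptance problem. Write each triple $(t_1,t_2,t_3)$ as the single term
$\langle t_1,\langle t_2,t_3\rangle\rangle$, so that rules have the form $l\to r$. Given an input, let $t_\init$ and
$t_\acc$ be the initial and accepting configurations. Let $P$ be a new predicate symbol, let $v,v'$ be variables, and write
$\overline L$ for the complement of $L$. The CNF $\phi$ consists of
\begin{enumerate}[nosep]
\item the units $P(\bar c,t_\init)$ and $\neg P(\bar c,t_\acc)$;
\item $\neg P(\bar c,l)\vee\overline{L_1[l,r]}$ for each rule $l\to r$;
\item $\overline{L_2[v,v']}\vee P(\bar c,v')$;
\item the unit $\overline L$ for each literal $L$ of $C$ other than $L_1,L_2$.
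\end{enumerate}
In~(2) both words begin with $\bar c\,l$, which contains all shared variables. In~(3) the same holds for $\bar c\,v'$. So
$\phi$ is level-ordered.

Let $t\to t'$ be a ground instance of a rule, and suppose that $P(\bar c,t)$ holds in a model of $\phi\wedge C$. Then
$L_1[t,t']$ is false by~(2). So $L_2[t,t']$ is true by $C$ and~(4), and $P(\bar c,t')$ holds by~(3). If the input is
accepted, this contradicts~(1).

If the input is not accepted, we define a Herbrand model. Let $P(\bar c,t)$ hold exactly when $t$ is reachable from
$t_\init$. Make a ground instance of $L_1$ false exactly when it has the form $L_1[t,t']$ with $t'$ reachable. Make a ground
instance of $L_2$ false exactly when it has the form $L_2[t,t']$ with $t'$ not reachable. Make all instances of the other
literals of $C$ false. These choices do not conflict, because the predicate symbols are different, and they satisfy~(1)--(4).
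In a false instance of $C$, the value of $y$ would be both reachable and not reachable. Hence $C$ holds as well.
\end{proof}

\section{Conclusion}

The two-player structure of QEALM does not depend on a finite Herbrand universe. Without equality, the prefix condition alone
gives decidability, and the \PSPACE\ bound extends to all aligned problems. For level-ordered problems, the signature and the
number of forks determine whether satisfiability is complete for a level of the polynomial hierarchy, for \PSPACE, or for
\coNEXP.

Some questions remain. Theorem~\ref{thm:max} concerns plain clauses only, and we have not classified extensions by clauses with
constants or repeated variables. We have not considered restricted uses of equality. It would also be useful to know whether a
standard refinement of resolution terminates on level-ordered problems, as resolution with condensing does on basic path
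logic~\cite{Schmidt}.

\end{document}
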